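\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\nS}{n_{\mathrm{S}}}
\newcommand{\nU}{n_{\mathrm{U}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\edge}{\operatorname{edge}}
\newcommand{\mar}{\operatorname{mar}}

\title{Fast Rates and Sharp Noise Thresholds for Classification\\ from Pairwise Similarity and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SU classification trains a binary classifier from similar (S) pairs and unlabeled (U) points. Its standard estimation error bound has order $n^{-1/2}$, requires the class-prior, and diverges as the classes become balanced. We determine the minimax rate of SU classification with an unknown class-prior under low-noise conditions, for all sizes of the two samples. The rate is tight up to logarithms for VC classes, and up to constants for halfspaces under Massart noise. One method attains it without knowing the noise parameters. Under Massart noise there are two sharp thresholds. The supervised rate $d/n$ is attainable without the class-prior if and only if the noise bound is below $1-1/\sqrt2$. Similar pairs alone suffice for learning if and only if it is below $(\sqrt3-1)/2$.
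\end{abstract}

\section{Introduction}

Class labels are often costly to collect or too sensitive to ask for. For such situations, \citet{Bao18} introduced \emph{SU classification}, in which the learner sees $\nS$ pairs of examples that share a class and $\nU$ unlabeled examples. Their main result (Theorem~4 there) bounds the estimation error of an empirical risk minimizer. For binary classifiers of VC dimension $d$, it gives
\begin{equation}\label{eq:old}
R(\hat f)-R(f^*)=\mathcal O_p\!\left(\frac{1}{|2\pi_+-1|}\left(\sqrt{\frac d{\nS}}+\sqrt{\frac d{\nU}}\right)\right),
\end{equation}
provided that the class-prior $\pi_+$ is known.

Later work changed the supervision. \citet{Shimada21} added dissimilar pairs and obtained bounds of the same form. Noisy pairs \citep{Wu22} and similarity confidences \citep{Cao21} have also been studied. Using both similar and dissimilar pairs, \citet{Bao22} separated the classes at rate $n^{-1/4}$ even when $\pi_+=\frac12$.

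A separate line of work shows that low noise accelerates learning, up to the rate $d/n$. This holds for supervised classification \citep{Tsybakov04,MN06} and for positive-unlabeled classification with a known labeling propensity \citep{Coudray23}. The same localization arguments apply to the estimator behind \eqref{eq:old} when $\pi_+$ is known and bounded away from $\frac12$, and we claim no novelty for that special case. Unknown proportions are harder. In the related label-noise problem, they can make the Bayes classifier unidentifiable \citep{Bakshi23} or add a term to the minimax rate \citep{Reeve19}. To our knowledge, their effect on fast rates in SU classification has not been determined.

This paper determines it, and makes three contributions.
\begin{enumerate}
\item We give a method that needs neither the class-prior nor the noise parameters (Section~\ref{sec:method}). We also show that, in a large region, the estimator of \citet{Bao18} has a fast rate when it is run with one fixed, generally incorrect, class-prior.
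\item We prove a fast estimation error bound without the factor $1/|2\pi_+-1|$ (Theorem~\ref{thm:upper}). It covers balanced classes and $\nU=0$, and the Bayes classifier need not be in the model.
\item We prove that all four terms of this bound are necessary (Theorem~\ref{thm:lower}). This establishes the two thresholds in Table~\ref{tab:rates}, including the behavior at the thresholds themselves.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Minimax error of class separation with an unknown class-prior, when labels are flipped with probability at most $(1-h)/2$. Here $\nS\ge d$. Logarithms and factors depending on $h$ are omitted.}
\label{tab:rates}
\begin{tabular}{lcc}\toprule
Margin & $\nU=0$ & $\nU\ge\nS$\\\midrule
$\sqrt2-1<h<1$ & $\sqrt{d/\nS}$ & $d/\nS$\\
$2-\sqrt3<h\le\sqrt2-1$ & $\sqrt{d/\nS}$ & $d/\nS+1/\sqrt{\nS}$\\
$0<h\le2-\sqrt3$ & $1$ & $d/\nS+1/\sqrt{\nS}$\\\bottomrule
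\end{tabular}
\end{table}

\section{SU Classification under Low Noise}\label{sec:method}

This section fixes the setting, describes the law of a similar pair, and presents two learning methods.

\subsection{Preliminaries}

Let $P$ be a distribution on $\cX\times\{\pm1\}$ with class-priors $\pi_\pm$ and class-conditional distributions $p_\pm$. Write
\[
p=\pi_+p_++\pi_-p_-,\qquad m=\pi_+p_+-\pi_-p_-,\qquad \gamma=m(\cX)=2\pi_+-1 .
\]
The density of the signed measure $m$ with respect to $p$ is $r(x)=\mathbb E[Y\mid X=x]$.

The model $\cF$ is a class of classifiers $\cX\to\{\pm1\}$ with VC dimension $d$. We assume that it contains the constants and is closed under negation. An example is the class of open and closed halfspaces of $\mathbb R^{d-1}$, together with the constants. As usual, suprema and selections are assumed measurable; this is automatic for finite $\cF$.

The risk is $R(f)=P(f(X)\ne Y)=\frac12(1-\int f\,dm)$, and $f^*$ is a minimizer in $\cF$. Put
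\[
\cE(f)=R(f)-R(f^*),\qquad \cE_\pm(f)=\min\{\cE(f),\cE(-f)\}.
\]
In the terminology of \citet{Bao18}, $\cE_\pm$ measures \emph{class separation}, while $\cE$ also requires \emph{class identification}.

\begin{definition}
For $\kappa\in[0,1]$ and $h\in(0,1]$, let $\cP(\kappa,h)$ consist of the distributions that have a minimizer $f^*$ with
\[
1-2R(f^*)\ge h\qquad\text{and}\qquad p(f\ne f^*)\le(\cE(f)/h)^\kappa\quad\text{for all }f\in\cF .
\]
\end{definition}

The second requirement is the margin, or Bernstein, condition \citep{Tsybakov04,BM06}. For $\kappa>0$ it implies the first, by taking $f=-f^*$. For $\kappa=0$ it is void, so any distribution with a minimizer and $|\gamma|\ge h$ is in $\cP(0,h)$. \emph{Massart noise} means that $|r|\ge h$ and the Bayes classifier is in $\cF$. It implies $P\in\cP(1,h)$. With $n$ labeled examples, the minimax rate over $\cP(\kappa,h)$ is $(d/n)^\beta$ up to logarithms, where
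\[
\beta=\frac1{2-\kappa}\in\left[\tfrac12,1\right].
\]

\emph{Remark:} The theorem of \citet{Bao18} also covers surrogate risks of real-valued predictors, whereas we study the zero-one risk. Some restriction is necessary once the class-prior is unknown. If $p_+=p_-$, the data carry no information about $\gamma$, yet the best predictor for the squared loss is the constant $\gamma$.

\subsection{Pairwise Similarity and Unlabeled Data}

We observe $\nU\ge0$ points from $p$ and $\nS\ge1$ pairs from
\[
p_\rS=\frac{\pi_+^2\,p_+\otimes p_++\pi_-^2\,p_-\otimes p_-}{\pi_\rS},\qquad \pi_\rS=\pi_+^2+\pi_-^2 .
\]
All $\nU+\nS$ draws are independent.

\begin{lemma}\label{lem:structure}
Let $\mu=(p+\gamma m)/(1+\gamma^2)$ and $\nu=(m-\gamma p)/(1+\gamma^2)$. Then $\nu(\cX)=0$, both marginals of $p_\rS$ equal $\mu$, and
\[
p_\rS=\frac{p\otimes p+m\otimes m}{1+\gamma^2}=\mu\otimes\mu+\nu\otimes\nu,\qquad p=\mu-\gamma\nu,\qquad m=\gamma\mu+\nu .
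\]
Moreover, $\mu\le2p$, $|\nu|\le2p$, $p_\rS\le2\,p\otimes p$, and $p_\rS(A\times A)\ge p(A)^2/2$ for every $A$.
\end{lemma}

Appendix~\ref{app:structure} contains the proof. The first expression for $p_\rS$ is a measure version of the identity behind Theorem~1 of \citet{Bao22}. The second is the low-rank structure used for mixtures with grouped observations \citep{AHK12,VS19,Ritchie20}. It shows that the members of a pair are dependent unless $\nu=0$. Thus Lemma~1 of \citet{Bao18} holds only as a statement about marginals, which affects only the constants in \eqref{eq:old}. Our method relies on this dependence.

\subsection{Learning Method}

Fix $\delta\in(0,1)$ and put $L=\log(e/\delta)$. Define
\[
\varepsilon(n)=\min\left\{1,\frac{d\log(e+n/d)+L}{n}\right\},\qquad
\varepsilon_0(n)=\min\left\{1,\frac Ln\right\},
\]
both equal to $1$ at $n=0$. We abbreviate
\[
\sigma=\sqrt{\varepsilon(\nS)},\qquad \tau=\sqrt{\varepsilon(\nU)},\qquad
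\sigma_0=\sqrt{\varepsilon_0(\nS)},\qquad \tau_0=\sqrt{\varepsilon_0(\nU)} .
\]

For any distribution $Q$ on $\cX\times\{\pm1\}$, a subscript $Q$ marks the quantities defined above, and $S_Q$ is its law of similar pairs. A \emph{candidate} is a pair $(Q,g)$ in which $\gamma_Q\ge0$ and $g$ minimizes $R_Q$ over $\cF$. If the class-prior is given, we also require $\gamma_Q=|2\pi_+-1|$. Let
\begin{align*}
\edge(Q,g)&=1-2R_Q(g),\\
\mar(Q,g)&=\max\{t\ge0: R_Q(f)-R_Q(g)\ge t\,p_Q(f\ne g)\text{ for all }f\in\cF\}.
\end{align*}
Taking $f=-g$ shows that $\mar\le\edge$. The \emph{score} of a candidate is $\max\{\mar,\edge/4\}$.

Let $\cA$ be the family of sets $\{x:(f_1(x),f_2(x),f_3(x))\in J\}$ with $f_1,f_2,f_3\in\cF$ and $J\subset\{\pm1\}^3$. Split each sample into two halves, with empirical measures $\hat S_1,\hat S_2$ and $\hat p_1,\hat p_2$. Tests on a sample of size at most one are omitted. Let $C_0$ be a sufficiently large universal constant.

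\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $\cC_1$ be the set of candidates such that, for all $A,B\in\cA$,
\[
\Big|\sqrt{S_Q(A\times B)}-\sqrt{\hat S_1(A\times B)}\Big|\le C_0\sigma,\qquad
\Big|\sqrt{p_Q(A)}-\sqrt{\hat p_1(A)}\Big|\le C_0\tau .
\]
\item For each $j\ge1$, consider the members of $\cC_1$ with edge at least $2^{-j}$. Choose one for which $p_Q(g=-1)$ is at least half of its supremum over these members. Call its set $W_j=\{g=-1\}$ a \emph{witness}. If there are no such members, put $W_j=\emptyset$.
\item Let $\cC_2$ be the set of members of $\cC_1$ such that, for all $j$ and $B\in\{W_j,\cX\}$,
\[
\Big|\sqrt{S_Q(W_j\times B)}-\sqrt{\hat S_2(W_j\times B)}\Big|\le C_0\sqrt j\,\sigma_0,\qquad
\Big|\sqrt{p_Q(W_j)}-\sqrt{\hat p_2(W_j)}\Big|\le C_0\sqrt j\,\tau_0 .
\]
\item Choose $(Q,g)\in\cC_2$ whose score is at least $1-1/(2\nS)$ times the supremum over $\cC_2$. Return $\hat f=g$, or a constant if $\cC_2$ is empty.
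\end{enumerate}

Step~1 follows the minimum-distance principle \citep{Yatracos85}. A witness plays the role of the weak predictor in co-training \citep{BlumMitchell98}. Testing it on fresh data gives information on the class-prior with no dependence on $d$. Conditional independence was also used to identify class-priors by \citet{Hirose26}, in a different observation model.

\subsection{Practical Implementation}

Algorithm~1 is a statistical construction, and we do not claim that it is computationally efficient. For imbalanced classes and a large margin, one empirical risk minimization can replace it. Let $\hat\mu$ be the empirical measure of the $2\nS$ paired points, and $\hat p$ that of the unlabeled points. For the zero-one loss, the risk estimator of \citet{Bao18} equals
\[
\frac12-\frac{\pi_\rS}{\gamma}\left(\int f\,d\hat\mu-\frac1{2\pi_\rS}\int f\,d\hat p\right).
\]
We run it with the fictitious value $\pi_\rS=1/\sqrt2$, that is, with $\pi_+\approx0.822$.

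\begin{theorem}\label{thm:fixed}
Let $P\in\cP(1,h)$ with $h>\sqrt2-1$ and $\pi_+\ge1/\sqrt2$, and let $\nU\ge1$. Let $\tilde f$ maximize $\int f\,d\hat\mu-\frac1{\sqrt2}\int f\,d\hat p$ over $\cF$. For a universal constant $C$, with probability at least $1-\delta$,
\[
R(\tilde f)-R(f^*)\le C\,\frac{\varepsilon(\nS)+\varepsilon(\nU)}{(h-\sqrt2+1)^2}.
\]
\end{theorem}

Appendix~\ref{app:fixed} contains the proof.

\section{Relation between Class-Prior and Noise Level}

Before stating the main bounds, we explain where the two thresholds come from. Attach to each point the angle $\theta(x)=\arctan r(x)\in[-\pi/4,\pi/4]$. The Bayes label is the sign of $\theta$, and Lemma~\ref{lem:structure} gives
\[
p_\rS(dx,dx')\ \propto\ \cos(\theta(x)-\theta(x'))\,\frac{p(dx)}{\cos\theta(x)}\,\frac{p(dx')}{\cos\theta(x')}.
\]

\textbf{The threshold $2-\sqrt3=\tan(\pi/12)$:}
Similar pairs cannot detect a common shift of all angles, if $p$ is adjusted accordingly. Two points with angles $(\pi/4,\pi/12)$ have the same Bayes label. After a shift to $(\pi/12,-\pi/12)$ they have different labels. Both configurations have margin $2-\sqrt3$, so unlabeled data are indispensable at this margin.

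\textbf{The threshold $\sqrt2-1=\tan(\pi/8)$:}
Now suppose that $p$ is known and that the second point has a small mass $u$. The angles $(\pi/4,\pi/8)$ and $(\pi/8,-\pi/8)$ correspond to different class-priors. They give the same conditional law of a pair, given that its members are not both the rare point. About $u^{-2}$ pairs are therefore needed to tell them apart, which forces an error of order $\nS^{-1/2}$.

The next section shows that no other distribution creates either obstruction at a larger margin.

\section{Estimation Error Bound}

Define two indicators:
\[
I_\rS=\begin{cases}0&\text{if $\kappa=1$ and $h>\sqrt2-1$,}\\1&\text{otherwise,}\end{cases}
\qquad
I_\rU=\begin{cases}0&\text{if $\kappa=1$ and $h>2-\sqrt3$,}\\1&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:upper}
For every $h\in(0,1]$ there is a constant $C$, depending only on $h$, with the following property. For every $\kappa\in[0,1]$ and $P\in\cP(\kappa,h)$, with probability at least $1-\delta$, Algorithm~1 satisfies
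\begin{equation}\label{eq:upper}
\cE_\pm(\hat f)\le C\left(\varepsilon(\nS)^\beta+\min\left\{\varepsilon(\nU)^\beta,\sqrt{\varepsilon(\nS)}\right\}+I_\rS\sqrt{\varepsilon_0(\nS)}+I_\rU\,\varepsilon_0(\nU)^\beta\right).
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] If the class-prior is given, the third term can be deleted.
\item[(ii)] If both decision regions of $f^*$ have mass at least $w_1>0$, the third term can be deleted, with $C$ depending also on $w_1$.
\item[(iii)] If $2\pi_+-1\ge C\sqrt{\varepsilon_0(\min\{\nS,\nU\})}$, all these bounds hold for $R(\hat f)-R(f^*)$.
\end{enumerate}
For finite $\cF$, one may replace $d\log(e+n/d)$ by $\log|\cF|$ in the definition of $\varepsilon(n)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The class-prior does not appear in \eqref{eq:upper}. It enters only through the condition in (iii), which has the order needed for \eqref{eq:old} to be nontrivial even when $d=1$. If the negative class is known to be the larger one, return $-\hat f$.

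\begin{theorem}\label{thm:lower}
Let $d\ge5$, $\kappa\in[0,1]$ and $h\in(0,1)$. There is $c>0$, depending only on $\kappa$ and $h$, with the following property. For every learning method, possibly randomized or improper, there is $P\in\cP(\kappa,h)$ under which, with probability at least $1/3$,
\begin{equation}\label{eq:lower}
\cE_\pm(\hat f)\ge c\min\left\{1,\ \Big(\frac d{\nS}\Big)^\beta+\min\Big\{\Big(\frac d{\nU}\Big)^\beta,\sqrt{\frac d{\nS}}\Big\}+\frac{I_\rS}{\sqrt{\nS}}+\frac{I_\rU}{(\nU+1)^\beta}\right\}.
\end{equation}
Here $d/0=\infty$. The distribution has $\pi_+>\frac12$, its Bayes classifier is in $\cF$, and $|r|\ge h$ if $\kappa=1$. The first two terms remain valid for methods that are given the class-prior. If $\kappa=1$ and $\cF$ is the class of halfspaces of $\mathbb R^{d-1}$, each $d/n$ can be replaced by $d\log(e+n/d)/n$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Taking $\delta=\frac14$, the two theorems determine the minimax error with an unknown class-prior for all $\nS$ and $\nU$, up to logarithms. They match up to constants for halfspaces when $\kappa=1$, and for the class of all labelings of $d$ points for every $\kappa$. With a known class-prior, they match in the same sense whenever $I_\rU=0$ or $\nU^{2\beta}\ge\nS/d$.

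For example, let $\nU\ge\nS\ge d$ and omit logarithms. With a known class-prior, SU classification attains the supervised rate $(d/\nS)^\beta$. With an unknown one, the rate is $(d/\nS)^\beta+I_\rS/\sqrt{\nS}$. The price of not knowing the class-prior is thus an additive term that does not grow with $d$, and no amount of unlabeled data removes it.

\section{Conclusion}

We obtained the minimax rate of SU classification under low noise with an unknown class-prior, and a method that adapts to the noise parameters. The margin $\sqrt2-1$ decides whether the class-prior is needed for uniformly fast rates. The margin $2-\sqrt3$ decides whether unlabeled data are needed at all. We have not determined the optimal dependence of the constants on $h$, or the rate with a known class-prior when $I_\rU=1$ and $\nU^{2\beta}<\nS/d$. An efficient method attaining \eqref{eq:upper} also remains open.

\appendix

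\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

Substituting $\pi_\pm p_\pm=(p\pm m)/2$ and $\pi_\rS=(1+\gamma^2)/2$ gives the first expression for $p_\rS$. Its marginals are $\mu$, and $\nu(\cX)=0$, because $m(\cX)=\gamma$. Solving the definitions of $\mu$ and $\nu$ gives $p=\mu-\gamma\nu$ and $m=\gamma\mu+\nu$. Hence $p\otimes p+m\otimes m=(1+\gamma^2)(\mu\otimes\mu+\nu\otimes\nu)$. The inequalities follow from $|m|\le p$ and $|\gamma|\le1$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

For a signed measure $\lambda$ and classifiers $f,g$, write
\[
\lambda[f,g]=\tfrac12\int(f-g)\,d\lambda=\lambda(f>g)-\lambda(f<g).
\]
Then $R(g)-R(f)=m[f,g]$. We need two lemmas, both of which are used again in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:vc}
Let $\hat q$ be the empirical measure of $n$ independent draws from $q$, and let $\mathcal B$ be a family of sets with growth function $\Pi$. With probability at least $1-\delta$,
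\[
\sup_{B\in\mathcal B}\big|\sqrt{\hat q(B)}-\sqrt{q(B)}\big|\le2\sqrt{\frac{\log\Pi(2n)+\log(8/\delta)}n}.
\]
\end{lemma}

\begin{proof}
The relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{BBL05} bound each of $\sup_B(q-\hat q)(B)/\sqrt{q(B)}$ and $\sup_B(\hat q-q)(B)/\sqrt{\hat q(B)}$ by the right-hand side with probability at least $1-\delta/2$. Now use $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max\{a,b\}}$.
\end{proof}

\begin{lemma}\label{lem:xi}
Let $h_*=\sqrt2-1$ and $\xi_Q=\mu_Q-p_Q/\sqrt2$. If a candidate $(Q,g)$ has $\gamma_Q\ge h_*$ and $\mar(Q,g)\ge t\ge h_*$, then
\[
\xi_Q[g,f]\ge\tfrac13(t-h_*)\,p_Q(f\ne g)\qquad\text{for all }f\in\cF .
\]
\end{lemma}

\begin{proof}
Omit the subscript $Q$. The definition of $\mu$ gives
\[
\xi=\frac\gamma{1+\gamma^2}(m+c_\gamma p),\qquad c_\gamma=\frac{h_*/\gamma-\gamma}{\sqrt2}.
\]
As $\gamma$ increases from $h_*$ to $1$, $c_\gamma$ decreases from $h_*$ to $-h_*$. On this interval $\gamma/(1+\gamma^2)\ge\frac13$. Finally, $m[g,f]\ge t\,p(f\ne g)$ and $|p[g,f]|\le p(f\ne g)$.
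\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:vc} and Sauer's lemma to the sets $\{f>g\}$ with $f,g\in\cF$. Do so separately for the first members of the pairs, the second members, and the unlabeled points, each with failure probability $\delta/3$. Put $\hat\xi=\hat\mu-\hat p/\sqrt2$, $a=\sigma+\tau$ and $v=p(\tilde f\ne f^*)$. Since $\hat\xi[f^*,\tilde f]\le0$ and $\mu\le2p$, Lemma~\ref{lem:xi} yields
\[
\tfrac13(h-h_*)v\le(\xi_P-\hat\xi)[f^*,\tilde f]\le C'(a\sqrt v+a^2)
\]
for a universal $C'$. Thus $\cE(\tilde f)\le v\le C''a^2/(h-h_*)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide positive factors that depend only on $h$ (and on $w_1$ for claim (ii)). Exchanging the two labels preserves the law of the data, the class $\cP(\kappa,h)$ and the loss $\cE_\pm$. We therefore assume $\gamma_P\ge0$.

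The right-hand side of \eqref{eq:upper} is at least $C\sigma^2$. So we may also assume that $\sigma$ is smaller than any prescribed constant. It suffices to prove both
\begin{align}
\cE_\pm(\hat f)&\lesssim\sigma+I_\rU\tau_0^{2\beta},\tag{A}\label{eq:A}\\
\cE_\pm(\hat f)&\lesssim\sigma^{2\beta}+\tau^{2\beta}+I_\rS\sigma_0 .\tag{B}\label{eq:B}
\end{align}
Indeed, \eqref{eq:upper} follows from \eqref{eq:A} if $\sigma\le\tau^{2\beta}$, and from \eqref{eq:B} otherwise.

\subsection{The True Distribution Passes the Tests}

The family $\{A\times B:A,B\in\cA\}$ has growth function at most $(2^8\Pi_\cF(n)^3)^2$. Its logarithm is at most a universal multiple of $d\log(e+n/d)$ by Sauer's lemma, and also of $\log|\cF|$. By Lemma~\ref{lem:vc}, $(P,f^*)\in\cC_1$ with probability at least $1-\delta/2$.

Condition on the first halves, which fixes the witnesses. Apply Lemma~\ref{lem:vc} to $\{W_j\times W_j,W_j\times\cX\}$ and to $\{W_j\}$, each with failure probability $\delta2^{-j-2}$, and sum over $j$. For a large enough $C_0$, we obtain $(P,f^*)\in\cC_2$ with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

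\subsection{Comparison of Three Candidates}

Write $f=f^*$, and let $(Q,g)$ be the candidate chosen in Step~4. The score of $(P,f)$ is at least $h/4$. Hence the score of $(Q,g)$, and so its edge, is at least $h/8$. Let $j$ be the smallest integer with $h_0:=2^{-j}\le h/8$. Let $(Q_0,g_0)$ be the candidate chosen for this $j$ in Step~2, and put
\[
W=W_j,\qquad w=p_{Q_0}(W),\qquad \bar p=p_P+p_Q+p_{Q_0},\qquad \omega=\min\{\sigma,\tau^2\}.
\]
All three candidates lie in $\cC_1$ and have edge at least $h_0$. By Step~2, each gives mass at most $2w$ to its own negative region. Let $\cA_0\subset\cA$ be the algebra generated by $f,g,g_0$, and let
\[
N=\{f=-1\}\cup\{g=-1\}\cup W .
\]

Let $\Delta$ denote the difference of a quantity under any two of $P,Q,Q_0$. We use Step~1, Lemma~\ref{lem:structure}, and $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$. For $A,B\in\cA_0$, they give $|\Delta S(A\times B)|\lesssim\sigma\sqrt{\bar p(A)\bar p(B)}$. Since $\mu(A)=S(A\times\cX)$ and $\nu\otimes\nu=S-\mu\otimes\mu$, we obtain
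\begin{equation}\label{eq:first}
|\Delta p(A)|\lesssim\tau\sqrt{\bar p(A)},\qquad
|\Delta\mu(A)|\lesssim\sigma\sqrt{\bar p(A)},\qquad
|\Delta(\nu(A)\nu(B))|\lesssim\sigma\sqrt{\bar p(A)\bar p(B)} .
\end{equation}
For the difference between $P$ and $Q$, Step~3 gives in the same way
\begin{equation}\label{eq:second}
|\Delta p(W)|\lesssim\tau_0\sqrt{\bar p(W)},\qquad
|\Delta\mu(W)|\lesssim\sigma_0\sqrt{\bar p(W)},\qquad
|\Delta(\nu(W)^2)|\lesssim\sigma_0\,\bar p(W).
\end{equation}

Let $T$ be any of the three distributions and let $A\in\cA_0$. The tests on unlabeled points give $\bar p(A)\lesssim p_T(A)+\tau^2$. The tests on $A\times A$ give $\bar p(A)\lesssim p_T(A)+\sigma$, because $\sqrt{S(A\times A)}$ is within a factor $\sqrt2$ of $p(A)$. Therefore
\begin{equation}\label{eq:mass}
\bar p(A)\lesssim p_T(A)+\omega .
\end{equation}
In particular, since $\{f\ne g\}\subset N$,
\begin{equation}\label{eq:trivial}
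\cE(g)\le\bar p(N)\lesssim w+\omega .
\end{equation}

Now take any candidate, with negative region $M$. Comparison with the constant $+1$ shows that $m(M)\le0$, so its edge equals $\gamma+2|m(M)|$. As $\gamma\ge0$,
\begin{equation}\label{eq:signal}
\gamma\ge\edge-2p(M),\qquad
-\nu(M)=\frac{\gamma p(M)+|m(M)|}{1+\gamma^2}\ge\frac{\edge}4\,p(M).
\end{equation}
Thus $\nu_{Q_0}(W)\le-h_0w/4$. If $w\ge\sigma$, then $\bar p(W)\lesssim w$, and \eqref{eq:first} gives $\nu_P(W)^2\ge h_0^2w^2/16-O(\sigma w)$. So there is $C_1\ge1$, depending only on $h$, such that
\begin{equation}\label{eq:visible}
w\ge C_1\sigma\quad\Longrightarrow\quad w\ge\omega\ \text{ and }\ |\nu_P(W)|\gtrsim w .
\end{equation}

\subsection{Two Lemmas}

From now on, $\Delta$ is the value under $P$ minus the value under $Q$.

\begin{lemma}\label{lem:witness}
Suppose that $w\ge\omega$ and $|\nu_P(W)|\gtrsim w$. Choose $s\in\{\pm1\}$ with $s\,\nu_P(W)\nu_Q(W)\ge0$. Then
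\begin{equation}\label{eq:gamma}
|\gamma_P-s\gamma_Q|\lesssim\sigma_0/w+\tau_0/\sqrt w .
\end{equation}
For $A\in\cA_0$ with $\bar p(A)\lesssim w$, in particular for $A\subset N$,
\begin{align}
|\nu_P(A)-s\nu_Q(A)|&\lesssim\sigma\sqrt{\bar p(A)/w},\label{eq:nu}\\
|m_P(A)-sm_Q(A)|&\lesssim(\sigma/\sqrt w+\tau_0)\sqrt{\bar p(A)} .\label{eq:m}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:trivial}, $\bar p(W)\le\bar p(N)\lesssim w$. Put $\zeta=\nu_P(W)-s\nu_Q(W)$. By \eqref{eq:second},
\[
|\zeta|=\frac{|\Delta(\nu(W)^2)|}{|\nu_P(W)|+|\nu_Q(W)|}\lesssim\sigma_0 .
\]
Using $\gamma\nu=\mu-p$, we have the identities
\begin{align*}
(\gamma_P-s\gamma_Q)\,\nu_P(W)&=\Delta\mu(W)-\Delta p(W)-s\gamma_Q\zeta,\\
(\nu_P(A)-s\nu_Q(A))\,\nu_P(W)&=\Delta(\nu(A)\nu(W))-s\nu_Q(A)\zeta .
\end{align*}
The first right-hand side is $O(\sigma_0+\tau_0\sqrt w)$ by \eqref{eq:second}. The second is $O(\sigma\sqrt{\bar p(A)w}+\sigma_0\bar p(A))$ by \eqref{eq:first}, and this is $O(\sigma\sqrt{\bar p(A)w})$. Dividing by $|\nu_P(W)|$ proves \eqref{eq:gamma} and \eqref{eq:nu}. Finally,
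\[
m_P(A)-sm_Q(A)=\gamma_P\,\Delta\mu(A)+(\gamma_P-s\gamma_Q)\mu_Q(A)+\nu_P(A)-s\nu_Q(A).
\]
Since $\mu_Q(A)\le2\bar p(A)\lesssim\sqrt{w\,\bar p(A)}$, this gives \eqref{eq:m}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $s\in\{\pm1\}$, $0\le a\le2$ and $b\ge0$. Suppose that $|m_P(A)-sm_Q(A)|\lesssim a\sqrt{\bar p(A)}+b$ for $A=\{f>sg\}$ and for $A=\{f<sg\}$. Then $\cE(sg)\lesssim a^{2\beta}+b+\omega$.
\end{lemma}

\begin{proof}
Since $g$ minimizes $R_Q$ and $sf\in\cF$, we have $s\,m_Q[f,sg]=m_Q[sf,g]\le0$. Put $E=\cE(sg)$. By \eqref{eq:mass} and the margin condition on $P$,
\[
E\le(m_P-sm_Q)[f,sg]\lesssim a\sqrt{p_P(f\ne sg)+\omega}+b\lesssim aE^{\kappa/2}+a^2+\omega+b .
\]
So either $E\lesssim aE^{\kappa/2}$, which gives $E\lesssim a^{2\beta}$, or $E\lesssim a^2+\omega+b$. As $a^2\le2a^{2\beta}$, the claim follows.
\end{proof}

\subsection{The Bounds for Arbitrary Noise Parameters}\label{app:general}

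Here we prove \eqref{eq:A} and \eqref{eq:B} with both indicators replaced by one. Fix a small constant $w_0\in(0,h_0/8]$. Further upper bounds on $w_0$, depending only on $h$ and $w_1$, appear below. The constants in \eqref{eq:first}--\eqref{eq:visible} do not depend on $w_0$. Assume $C_1\sigma\le w_0$.

\paragraph{Case 1: $w\ge w_0$.}
By \eqref{eq:visible}, Lemma~\ref{lem:witness} applies. It applies to every $A\in\cA_0$, since $\bar p(A)\le3\lesssim w$. Eq.~\eqref{eq:m} and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:case1}
\cE(sg)\lesssim\sigma^{2\beta}+\tau_0^{2\beta}+\omega .
\end{equation}
This proves \eqref{eq:A} with $I_\rU=1$, and \eqref{eq:B} without its last term.

Under the hypothesis of (ii) we have $w\ge w_1/2$. Choosing $w_0\le w_1/2$ then puts us in Case~1, which deletes the third term of \eqref{eq:upper} as claimed.

\paragraph{Case 2: $w<w_0$.}
By \eqref{eq:signal}, each of $\gamma_P,\gamma_Q,\gamma_{Q_0}$ is at least $h_0-4w\ge h_0/2$.

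\emph{Proof of \eqref{eq:A}.} If $w<C_1\sigma$, use \eqref{eq:trivial}. Otherwise Lemma~\ref{lem:witness} applies. If $s=-1$, then \eqref{eq:gamma} gives $h_0\lesssim\sigma_0/w+\tau_0/\sqrt w$. Hence $w\lesssim\sigma_0+\tau_0^2$, and \eqref{eq:trivial} again suffices. If $s=+1$, then \eqref{eq:m} gives $|\Delta m(A)|\lesssim\tau_0\sqrt{\bar p(A)}+\sigma$ for the members $A\subset N$ of $\cA_0$. Lemma~\ref{lem:local} yields $\cE(g)\lesssim\tau_0^{2\beta}+\sigma$.

\emph{Proof of \eqref{eq:B}.} We have $m=(\gamma+1/\gamma)\mu-p/\gamma$, and both coefficients are bounded and Lipschitz on $[h_0/2,1]$. By \eqref{eq:first}, for $A\in\cA_0$,
\begin{equation}\label{eq:linear}
|\Delta m(A)|\lesssim(\sigma+\tau)\sqrt{\bar p(A)}+|\Delta\gamma|\,\bar p(A).
\end{equation}
If the class-prior is given, then $\Delta\gamma=0$. Lemma~\ref{lem:local} then gives \eqref{eq:B} without its last term, as claimed in (i).

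In general, let $C_2\ge1$ be a large constant. If $w<C_2(\sigma+\tau)^2$, use \eqref{eq:trivial}. Otherwise $w\ge\omega$, so $\bar p(N)\lesssim w$. The quantity $(p-\mu)(W)=-\gamma\nu(W)$ is at least $h_0^2w/8$ under $Q_0$. By \eqref{eq:first}, its values under $P$ and $Q$ differ from its value under $Q_0$ by $O((\sigma+\tau)\sqrt w)=O(w/\sqrt{C_2})$. Since $0<\gamma_P,\gamma_Q\le1$, a large $C_2$ ensures that $-\nu_P(W)\gtrsim w$ and $-\nu_Q(W)\gtrsim w$.

Thus Lemma~\ref{lem:witness} applies with $s=+1$. For $A\subset N$, \eqref{eq:gamma} gives $|\Delta\gamma|\,\bar p(A)\lesssim\sigma_0+\tau_0\sqrt{\bar p(A)}$. Insert this in \eqref{eq:linear}, and apply Lemma~\ref{lem:local} with $a=\sigma+\tau$ and $b=\sigma_0$.

\subsection{The Bounds above the Thresholds}

Let $\kappa=1$ and $h>2-\sqrt3$. Let $h'$ be the midpoint between $h$ and the largest threshold, among $2-\sqrt3$ and $\sqrt2-1$, that lies strictly below $h$. The score of $(P,f)$ is at least $h$. Since $\sigma^2\ge1/\nS$ and $\sigma$ is small, the score of $(Q,g)$ is at least $h-\sigma^2\ge h'$. As $h'>\frac14\ge\edge/4$, we conclude that
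\begin{equation}\label{eq:both}
\mar(P,f)\ge h',\qquad\mar(Q,g)\ge h'.
\end{equation}

\paragraph{Proof of \eqref{eq:B} for $h>h_*=\sqrt2-1$.}
Only Case~2 remains. Choose $w_0\le(h'-h_*)/4$. Both edges are at least $h'$, so \eqref{eq:signal} gives $\gamma_P,\gamma_Q\ge h_*$. Put $v=p_P(f\ne g)$. Apply Lemma~\ref{lem:xi} to both candidates, and then use \eqref{eq:first} and \eqref{eq:mass}:
\[
\tfrac13(h'-h_*)v\le\xi_P[f,g]+\xi_Q[g,f]=(\xi_P-\xi_Q)[f,g]\lesssim(\sigma+\tau)\sqrt{v+\omega}.
\]
Hence $\cE(g)\le v\lesssim\sigma^2+\tau^2$.

\paragraph{Proof of \eqref{eq:A} for $h>2-\sqrt3$.}
If $w<C_1\sigma$, use \eqref{eq:trivial}. Otherwise \eqref{eq:first}, \eqref{eq:visible} and \eqref{eq:nu} give
\begin{equation}\label{eq:aligned}
|\mu_P(A)-\mu_Q(A)|+|\nu_P(A)-s\nu_Q(A)|\lesssim\sigma
\end{equation}
for the members $A\subset N$ of $\cA_0$. The set $\cX\setminus N$ is empty or an atom of $\cA_0$. So for every $A\in\cA_0$, either $A$ or its complement lies in $N$. Since $\mu(\cX)=1$ and $\nu(\cX)=0$, \eqref{eq:aligned} holds on all of $\cA_0$.

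If $s=-1$, exchange the labels of $(Q,g)$. This negates $m_Q,\nu_Q,\gamma_Q$ and $g$, and it preserves $p_Q$, $\mu_Q$, \eqref{eq:both} and $\cE_\pm(g)$. We may thus take $s=+1$, now allowing $\gamma_Q<0$. For each of the two distributions, define the complex measure
\[
z=x+\ii y=\frac{p+\ii m}{\sqrt{1+\gamma^2}}=e^{\ii\arctan\gamma}(\mu+\ii\nu).
\]
Let $\phi=\arctan\gamma_P-\arctan\gamma_Q\in[-\pi/2,\pi/2]$. Then \eqref{eq:aligned} becomes
\begin{equation}\label{eq:rotation}
z_P(A)=e^{\ii\phi}z_Q(A)+O(\sigma),\qquad A\in\cA_0 .
\end{equation}

First suppose that $|\phi|\le\pi/6$. Since $e^{\ii\phi}-1=\ii\tan(\phi/2)(e^{\ii\phi}+1)$, taking imaginary parts in \eqref{eq:rotation} gives
\[
(y_P-y_Q)(A)=\tan(\phi/2)\,(x_P+x_Q)(A)+O(\sigma).
\]
Put $v=(x_P+x_Q)(f\ne g)$. By \eqref{eq:both},
\[
h'v\le y_P[f,g]+y_Q[g,f]=(y_P-y_Q)[f,g]\le\tan(\pi/12)\,v+O(\sigma).
\]
As $h'>\tan(\pi/12)$, we get $v\lesssim\sigma$, and so $\cE(g)\lesssim\sigma$.

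Now suppose that $|\phi|>\pi/6$. We show that $(p_P+p_Q)(f=g)\lesssim\sigma$, which gives $\cE(-g)\lesssim\sigma$. This claim, \eqref{eq:both} and \eqref{eq:rotation} are symmetric in the two candidates, so assume $\phi>\pi/6$. Put $\theta=\arctan h'>\pi/12$.

Let $A=\{g=+1\}$. Comparing $g$ with the constant $-1$ in \eqref{eq:both} gives $m_Q(A)\ge h'p_Q(A)$. Thus $z_Q(A)$ is zero or has argument in $[\theta,\pi/4]$. Multiplication by $e^{\ii(\phi-\pi/4)}$ moves this argument into $[\theta-\pi/12,\pi/2]$. Together with $m_P\le p_P$, this gives
\[
\operatorname{Im}\big(e^{-\ii\pi/4}e^{\ii\phi}z_Q(A)\big)\ge|z_Q(A)|\sin(\theta-\pi/12),\qquad
\operatorname{Im}\big(e^{-\ii\pi/4}z_P(A)\big)\le0 .
\]
By \eqref{eq:rotation}, $|z_Q(A)|\lesssim\sigma$, and then $|z_P(A)|\lesssim\sigma$.

Let $B=\{f=-1\}$. Comparison with the constant $+1$ shows that $\overline{z_P(B)}$ is zero or has argument in $[\theta,\pi/4]$. Also $\overline{z_Q(B)}=e^{\ii\phi}\,\overline{z_P(B)}+O(\sigma)$ and $-m_Q\le p_Q$. The same argument gives $|z_P(B)|+|z_Q(B)|\lesssim\sigma$. Since $\{f=g\}\subset A\cup B$, the claim follows.

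\subsection{Class Identification}

It remains to prove (iii). Let $(Q,g)$ again be the candidate chosen in Step~4. We have $\cE(g)+\cE(-g)=1-2R(f)\ge h$. So it suffices to show $\cE(g)\le h/2$, because then $\cE(g)=\cE_\pm(g)$.

In Case~2 of Section~\ref{app:general}, this follows from \eqref{eq:trivial} when $w_0$ and $\sigma$ are small. In Case~1, \eqref{eq:gamma} gives $|\gamma_P-s\gamma_Q|\lesssim\sigma_0+\tau_0$. The hypothesis of (iii) is $\gamma_P\ge C\max\{\sigma_0,\tau_0\}$. Since $\gamma_Q\ge0$, it forces $s=+1$ for large $C$. It also gives $\tau_0\le1/C$. By \eqref{eq:case1}, $\cE(g)\lesssim\sigma+1/C$, so $\cE(g)\le h/2$ for small $\sigma$ and large $C$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, constants depend only on $\kappa$ and $h$. It suffices to prove the bound for each of the four terms separately, truncated at one. Below, $\rho$ denotes a sufficiently small constant times the truncated term under consideration.

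\subsection{Preparation}

We use two standard facts. \citet{MN06} use tools of the same kind for supervised classification.

\emph{Testing.} If $M\ge2$ laws have pairwise Kullback--Leibler (KL) divergences at most $\frac18\log M$, then every test errs with probability at least $\frac13$ under one of them. This follows from Fano's inequality for $M\ge4$, and from Pinsker's inequality for $M\le3$. We bound KL divergences by $\chi^2$ divergences.

\emph{Packing} \citep[Lemma~4.10]{Massart07}. For $K\ge4k\ge4$, there is a family $\mathcal V$ of $k$-element subsets of $\{1,\dots,K\}$ such that $|V\triangle V'|>k/2$ for distinct members, and $\log|\mathcal V|\ge0.233\,k\log(K/k)$.

Our distributions are supported on points $x_0,x_1,\dots$, with masses $p_i$ and values $r_i=r(x_i)$. By Lemma~\ref{lem:structure},
\begin{equation}\label{eq:cells}
p_\rS(x_i,x_j)=\frac{p_ip_j(1+r_ir_j)}{1+\gamma^2}.
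\end{equation}
Unless stated otherwise, the points are shattered by $\cF$, so the Bayes classifier is in $\cF$. In every construction $r_0\ge2-\sqrt3$ and $1-p_0$ is small, so $\pi_+>\frac12$. Put $b=(1+h)/2$.

For $\kappa=1$ we ensure $|r|\ge h$, which implies $P\in\cP(1,h)$. For $\kappa<1$ we use the following lemma, with $\alpha=\kappa/(1-\kappa)$.

\begin{lemma}\label{lem:member}
Let $\kappa<1$ and $t\in(0,1]$, and let the Bayes classifier be in $\cF$. If $r_0\ge b$, $|r_i|\ge t$ for $i\ge1$, and $1-p_0\le(1-h/b)\,t^\alpha$, then $P\in\cP(\kappa,h)$.
\end{lemma}

\begin{proof}
If $f(x_0)\ne f^*(x_0)$, then $\cE(f)\ge bp_0\ge h$. This verifies the margin condition for such $f$, and $f=-f^*$ gives $1-2R(f^*)\ge h$. Otherwise $v=p(f\ne f^*)\le t^\alpha$, so $v^{1-\kappa}\le t^\kappa$. Since $\cE(f)\ge tv$, we get $v\le(tv)^\kappa\le(\cE(f)/h)^\kappa$.
\end{proof}

For $\kappa<1$, the \emph{standard choice} of $(u,t)$ is given by $u=c_1t^\alpha$ and $ut=\rho$, where $c_1$ is a small constant. Then $t\asymp\rho^{1-\kappa}$ is small and $ut^2\asymp\rho^{1/\beta}$. All constructions have $1-p_0=O(u)$, so the mass condition of Lemma~\ref{lem:member} holds when $c_1$ is small enough.

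\subsection{The First Two Terms}

Let $k=\lfloor(d-1)/4\rfloor\ge d/8$ and $K=4k$. For $\kappa<1$, take the standard choice of $(u,t)$. For $\kappa=1$, take $t=b$ and $u=\rho$.

For the refinement concerning halfspaces, take instead $t=b$, $u=c_1$, $K=\lceil k/\rho\rceil$ and $x_i=(i,i^2,\dots,i^{d-1})$. For a $k$-element set $V$, the polynomial $\prod_{j\in V}(i-j)^2-\frac12$ in $i$ has degree $2k\le d-1$. Among the integers, it is negative exactly on $V$. So all Bayes labelings below are realized by halfspaces.

In all three situations,
\[
t\le b<1,\qquad utk/K\asymp\rho,\qquad ut^2k/K\asymp\rho^{1/\beta}.
\]
For $V\in\mathcal V$, set $r_0=b$, $r_i=-t$ for $i\in V$, and $r_i=t$ for the other $i\in\{1,\dots,K\}$. Consider two families of marginals:
\[
\text{(I)}\quad\frac{p_i}{p_0}=\frac uK,\qquad\qquad
\text{(II)}\quad\frac{p_i}{p_0}=\frac u{K(1+br_i)}\qquad(1\le i\le K).
\]
Since $|V|=k$, neither $p_0$ nor $\gamma$ depends on $V$ within a family. In particular, being given the class-prior does not help. All factors $1+br_i$ and $1+r_ir_j$ lie in $[1-b^2,2]$. Replacing $V$ by $V'$ therefore multiplies the probability of each point and each pair by $1+O(t)$.

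In family (I), the law of the unlabeled data does not depend on $V$. Only pairs with an index in $V\triangle V'$ change, and their total mass is $O(uk/K)$. The KL divergence between the laws of the whole data is thus $O(\nS\rho^{1/\beta})$.

In family (II), one unlabeled point contributes $O(ut^2k/K)=O(\rho^{1/\beta})$. By \eqref{eq:cells}, the probabilities of pairs containing $x_0$ do not depend on $V$. The other pairs have total mass $O(u^2)$. When $K=4k$, one pair therefore contributes $O(u^2t^2)=O(\rho^2)$.

For halfspaces we need a finer count. Here $r_j=b$ for every $j\notin V$. So whenever $i,j\ge1$ are not both in $V$,
\[
p_ip_j(1+r_ir_j)=\frac{(p_0u/K)^2}{1+b^2}.
\]
Only pairs in $(V\times V)\cup(V'\times V')$ change, and their mass is $O((uk/K)^2)=O(\rho^2)$. In all situations, the KL divergence in family (II) is therefore $O(\nS\rho^2+\nU\rho^{1/\beta})$.

We have $\log|\mathcal V|\gtrsim d$. For a small $c$, the testing fact applies to the two families with, respectively,
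\[
\rho=c\min\{1,(d/\nS)^\beta\}\qquad\text{and}\qquad
\rho=c\min\{1,(d/\nU)^\beta,\sqrt{d/\nS}\}.
\]
For halfspaces, $\log|\mathcal V|\gtrsim d\log(1/\rho)$. If $x\le c'\min\{1,\log(e+y)/y\}$ with $c'\le1/e$, then $\log(1/x)\gtrsim\log(e+y)$, and hence $xy\lesssim c'\log(1/x)$. Apply this with $(x,y)=(\rho,\nS/d)$ in family (I), and with $(\rho,\nU/d)$ and $(\rho^2,\nS/d)$ in family (II). It follows that the testing fact still applies when each $d/n$ is replaced by $d\log(e+n/d)/n$.

Finally, given $\hat f$, let $\hat V=\{i\ge1:\hat f(x_i)\ne\hat f(x_0)\}$, and estimate $V$ by a member of $\mathcal V$ nearest to $\hat V$. If this estimate is wrong, then $|\hat V\triangle V|>k/4$. One of $\pm\hat f$ disagrees with the Bayes classifier on $\hat V\triangle V$, and the other disagrees with it at $x_0$. Hence $\cE_\pm(\hat f)\gtrsim utk/K\asymp\rho$.

\subsection{The Third Term}

The last two constructions use two points. The Bayes labels of $x_0$ and $x_1$ agree under one distribution and differ under the other. A classifier defines a test, according to whether $\hat f(x_0)=\hat f(x_1)$. When this test is wrong, $\cE_\pm(\hat f)\ge\min_ip_i|r_i|$.

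Suppose that $I_\rS=1$. Put $a=\sqrt2-1$ if $\kappa=1$ and $a=b$ otherwise, and let $t=(1-a)/(1+a)$. Both distributions have $p_1=\rho$, and
\[
(r_0,r_1)=(1,t)\qquad\text{or}\qquad(r_0,r_1)=(a,-t).
\]
If $\kappa=1$, then $t=a=\sqrt2-1\ge h$. If $\kappa<1$, then $t$ is a constant, and Lemma~\ref{lem:member} applies for small $\rho$.

The unlabeled data have the same law under both distributions. Moreover,
\[
\frac{1+t}2=\frac1{1+a}=\frac{1-at}{1+a^2}.
\]
By \eqref{eq:cells}, the two laws of a pair thus agree conditionally on the pair being different from $(x_1,x_1)$. The excluded event has probability at most $2\rho^2$ under either law. So the laws of the whole data are within total variation $2\nS\rho^2$, which is at most $\frac13$ for $\rho=c/\sqrt{\nS}$. Every test then errs with probability at least $\frac13$ under one distribution, and an error gives $\cE_\pm(\hat f)\gtrsim\rho$.

\subsection{The Fourth Term}

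Suppose that $I_\rU=1$. If $\kappa=1$, take $t=2-\sqrt3$ and $u=\rho$. Otherwise take the standard choice. Put $\phi=\arctan t$, and define
\[
(p_0,p_1)\propto(\cos\theta_0,\ u\cos\theta_1),\qquad r_i=\tan\theta_i,
\]
where $(\theta_0,\theta_1)$ is $(\pi/4,\phi)$ or $(\pi/4-2\phi,-\phi)$. If $\kappa=1$, then $\phi=\pi/12$, and both distributions have $|r|\ge2-\sqrt3\ge h$. If $\kappa<1$, then $\tan(\pi/4-2\phi)\ge b$ for small $\rho$, and Lemma~\ref{lem:member} applies.

By \eqref{eq:cells}, $p_\rS(x_i,x_j)\propto u^{i+j}\cos(\theta_i-\theta_j)$. Both distributions have $\theta_0-\theta_1=\pi/4-\phi$, so their similar pairs have the same law. Their masses $p_1$ are of order $u$ and differ by $O(ut)$. The KL divergence between the laws of the whole data is therefore $O(\nU ut^2)=O(\nU\rho^{1/\beta})$. The testing fact applies with $\rho=c(\nU+1)^{-\beta}$, and an error gives $\cE_\pm(\hat f)\gtrsim ut\asymp\rho$. \qed

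\end{document}
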